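\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\newcommand{\PP}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathscr S}
\allowdisplaybreaks

\title{Optimal residual and critical efficiencies of quantum projection filters under imperfect non-demolition measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a finite-dimensional system under homodyne quantum non-demolition (QND) measurement of a nondegenerate observable, with efficiency $0<\eta<1$. We ask how far the projection filter of Ramadan, Amini and Mason can be improved by a state-dependent change of its drift, if it must still select the same eigenstate as the exact filter. For initial states with no zero entry in the measurement basis, the best factor by which its correction residual can be multiplied near an eigenstate is exactly $\max\{0,(1-3\eta)/(1-\eta)\}$. A filter with one stochastic variable attains this factor. We then consider other projections onto the same manifold. For pure initial states, the projection minimizing the Frobenius residual almost surely selects the right eigenstate if and only if $\eta\ge1/3$. For each smaller $\eta$ there are systems on which it fails with probability arbitrarily close to one, and with mixed initial states it can fail for every $\eta<1$. Finally, we determine which monotone quantum Fisher metrics give the right limit for all invertible initial states. For a qubit each metric has an explicit critical efficiency. With three or more levels only the symmetric logarithmic derivative metric works, however small the detection loss.
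\end{abstract}

\section{Introduction}
Measurement-based control of a quantum system requires an estimate of its state that can be updated in real time. Projection filters lower the cost of this update by restricting the filter equation to a manifold of small dimension. They originate in classical filtering \cite{BHL} and were brought to quantum systems in \cite{vHM}. Besides the manifold, one has to choose an inner product. The Frobenius product is used in \cite{NHM} and, for low-rank approximations of Lindblad equations, in \cite{LR}. The symmetric logarithmic derivative (SLD) metric, one of infinitely many quantum Fisher metrics \cite{Petz}, is used in \cite{GZP} together with an exponential family of states.

Ramadan, Amini and Mason \cite{RAM} extend the filter of \cite{GZP} to imperfect detection. For QND measurements they solve the exact filter, estimate the Frobenius norm of the residual left by the projection, and show that the projection filter converges to an eigenspace of the measured observable. They propose to improve the error estimate, and point to the short-time optimization carried out in \cite{GZP2} for perfect detection. Later works treat feedback based on this filter \cite{AMR}, exact reductions \cite{SER,GPT}, and feedback based on reduced filters with inaccurate parameters \cite{LA,LD}. To our knowledge, the effect of the choice of projection on the limit of the filter has not been determined.

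We show that a smaller residual and a correct limit are competing requirements, even if the model and the initial state are known exactly. Throughout, the measurement is QND, the observable is nondegenerate, all its outcomes have positive probability, and $0<\eta<1$. We consider filters on the manifold of \cite{GZP,RAM} with the exact diffusion term and a state-dependent drift. Such a filter is called \emph{reliable} if it almost surely has the same limit as the exact filter. Our results are as follows.
\begin{itemize}
\item Suppose that the initial state has no zero entry. Near any eigenstate, a reliable filter cannot bring the correction residual below $(1-3\eta)/(1-\eta)$ times that of \cite{RAM}, in the sense of the upper limit \eqref{eq:gain}. An explicit reliable filter attains the positive part of this factor (Theorem~\ref{th:opt}). Its actual error also decays at a strictly better exponential rate (Corollary~\ref{cor:rate}).
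\item The filter with the smallest Frobenius residual is reliable for a pure initial state if and only if $\eta\geq1/3$. The supremum of its failure probability over all systems with pure initial state jumps from $0$ to $1$ at this value (Theorem~\ref{th:pure}). For every $\eta<1$ it is unreliable for some mixed state in dimension at most $4+\pi/(1-\eta)$ (Theorem~\ref{th:mixed}).
\item Let $f$ be the function defining a monotone metric. For a qubit, the corresponding projection filter is reliable for all invertible initial states if and only if $\eta\ge(1-2f(0))/(3-2f(0))$. In dimension three or more, this holds if and only if the metric is the SLD metric (Theorem~\ref{th:fisher}).
\end{itemize}

Section~\ref{sec:sys} presents the model and the class of filters. Section~\ref{sec:opt} determines the optimal residual. The Frobenius projection and the Fisher projections are analyzed in Sections~\ref{sec:frob} and~\ref{sec:fisher}, and Section~\ref{sec:concl} discusses the scope of the results.

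\textbf{Notation.} We write $\{A,B\}=AB+BA$, $\|A\|=\sqrt{\Tr(A^\dag A)}$ and $x_+=\max\{x,0\}$. The relation $x\asymp y$ means that $x/y$ stays between two positive constants.

\section{System description}\label{sec:sys}
\subsection{The exact filter}
Let $L=\sum_{j=1}^n\lambda_jP_j$ act on $\mathbb C^n$, where $n\ge2$, the $\lambda_j$ are real and distinct, and the $P_j$ are the coordinate projectors. The Hamiltonian commutes with $L$, so $H=\sum_jh_jP_j$. We fix $\eta\in(0,1)$ and an initial state $\rho_0$ with positive diagonal entries. The conditional state is $\rho_t=\tilde\rho_t/\Tr\tilde\rho_t$, where $\tilde\rho_t$ solves the Zakai equation driven by the observation $Y$. Its Stratonovich form \cite{RAM} can be arranged as
\begin{equation}\label{eq:zakai}
d\tilde\rho=\big(-i[H,\tilde\rho]+(1-\eta)\cD(\tilde\rho)-\eta\{L^2,\tilde\rho\}\big)dt+\sqrt\eta\,\{L,\tilde\rho\}\circ dY .
\end{equation}
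Here $\cD(\rho)=L\rho L-\frac12\{L^2,\rho\}$ has entries $-\delta_{jk}\rho_{jk}$, with $\delta_{jk}:=\frac12(\lambda_j-\lambda_k)^2$. The solution is explicit \cite{RAM,SER}:
\begin{equation}\label{eq:exact}
(\tilde\rho_t)_{jk}=(\rho_0)_{jk}\exp\Big(\sqrt\eta(\lambda_j+\lambda_k)Y_t-\big[i(h_j-h_k)+(1-\eta)\delta_{jk}+\eta(\lambda_j^2+\lambda_k^2)\big]t\Big).
\end{equation}

The physical law of $Y$ on $[0,t]$ has density $\Tr\tilde\rho_t$ with respect to Wiener measure. By \eqref{eq:exact} and Girsanov's theorem, we may therefore use the standard representation (see, e.g., \cite{BP})
\[
Y_t=2\sqrt\eta\,\lambda_Jt+B_t,\qquad \PP(J=k)=(\rho_0)_{kk},
\]
where $B$ is a Brownian motion independent of $J$. Then $\rho_t\to P_J$ almost surely. We set $\PP_k=\PP(\,\cdot\mid J=k)$ and $\mu_j=\lambda_j-\lambda_J$.

\subsection{Filters on the exponential family}
The manifold of \cite{GZP,RAM}, built on all the spectral projectors of $L$, is
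\[
\cS=\{e^X\rho_0e^X\mid X=\diag(x),\ x\in\mathbb R^n\}.
\]
Its tangent vectors at $\rho$ are the matrices $\{W,\rho\}$ with $W=\diag(w)$, $w\in\mathbb R^n$. The \emph{correlation matrix} $C_{jk}=\rho_{jk}/\sqrt{\rho_{jj}\rho_{kk}}$ is constant on $\cS$ and determines $\cS$.

The last two terms of \eqref{eq:zakai} are tangent to $\cS$, so every projection leaves them unchanged. The first two must be replaced by a tangent vector, which we write as $(1-\eta)\{W,\rho\}$. We call \emph{correction} any map $w:\cS\to\mathbb R^n$ that is locally Lipschitz in $x$ and invariant under positive rescaling of $\rho$. It need not come from a projection. The associated filter is
\begin{equation}\label{eq:filter}
dx_j=\big(-\eta\lambda_j^2+(1-\eta)w_j\big)dt+\sqrt\eta\,\lambda_j\,dY,\qquad x(0)=0,
\end{equation}
and $\hat\rho_t$ denotes the normalization of $e^{X_t}\rho_0e^{X_t}$. Up to a term independent of $j$, which does not affect $\hat\rho_t$, we have
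\begin{equation}\label{eq:rates}
dx_j=r_j\,dt+\sqrt\eta\,\mu_j\,dB,\qquad r_j:=-\eta\mu_j^2+(1-\eta)w_j .
\end{equation}

The correction is \emph{reliable} if, almost surely, \eqref{eq:filter} does not explode and $\hat\rho_t\to P_J$. The filter of \cite{RAM} is the case $w=0$, with parameters $\theta=2x$. It is reliable, since by \eqref{eq:exact} it has the same diagonal as $\rho_t$.

The part of \eqref{eq:zakai} discarded by \eqref{eq:filter} is the sum of the prediction residual $-i[H,\rho]$ and the correction residual\footnote{For $w=0$ this is, up to sign, the residual $C_1$ as defined in \cite{RAM}. The closed form displayed in \cite[Prop.~IV.1]{RAM} leaves out the terms $\lambda_j\lambda_kP_j\rho P_k$ with $j\ne k$, and we do not use it.}
\begin{equation}\label{eq:res}
\cR_w(\rho)=(1-\eta)\big(\cD(\rho)-\{W,\rho\}\big),\qquad \cR_w(\rho)_{jk}=-(1-\eta)(\delta_{jk}+w_j+w_k)\rho_{jk}.
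\end{equation}
The entries of $-i[H,\rho]$ are imaginary multiples of the $\rho_{jk}$, so the two residuals are orthogonal in the Frobenius product. Reducing the total residual at $\rho$ is thus the same as reducing $\|\cR_w(\rho)\|$.

The following criterion will produce wrong limits.

\begin{lemma}\label{lem:trap}
Fix $\cS$, a correction $w$, an outcome $J=k$, and a tree on $\{1,\dots,n\}$ with root $l\ne k$. Write its edges as $(i,j)$, where $i$ is the parent of $j$. Suppose that, as the ratios $\rho_{jj}/\rho_{ii}$ along all edges tend to zero, $r_i-r_j$ has a finite positive limit on each edge. Then for every $\epsilon>0$ there is an initial state $\rho_0\in\cS$ such that $\PP_k(\hat\rho_t\to P_l)\ge1-\epsilon$.
\end{lemma}
\begin{proof}
For each edge put $y_{ij}=\frac12\log(\hat\rho_{ii}/\hat\rho_{jj})$. Its drift is $r_i-r_j$ and its diffusion coefficient is constant. There are $A$ and $\gamma>0$ such that all these drifts are bounded and at least $\gamma$ when all $y_{ij}\ge A$. In particular, no explosion occurs in this region. Choose $\rho_0$ with all $y_{ij}$ sufficiently large and apply Lemma~A.1 of the Appendix.
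\end{proof}

\section{Optimal residual and error analysis}\label{sec:opt}
In this section $\rho_0$ has no zero entry. A reliable filter eventually stays near an eigenstate, so we compare residuals through
\begin{equation}\label{eq:gain}
\Gamma_k(w):=\limsup_{\rho\to P_k,\ \rho\in\cS,\ \Tr\rho=1}\frac{\|\cR_w(\rho)\|}{\|\cR_0(\rho)\|}.
\end{equation}
In this limit, put $\varepsilon=1-\rho_{kk}$. Then
\begin{equation}\label{eq:orders}
|\rho_{kj}|\asymp\sqrt\varepsilon\quad\text{and}\quad\rho_{ij}=O(\varepsilon)\quad(i,j\ne k),\qquad \|\cD(\rho)\|\asymp\sqrt\varepsilon .
\end{equation}

\subsection{A lower bound}
\begin{proposition}\label{prop:lower}
If $w$ is reliable, then $\Gamma_k(w)\ge(1-3\eta)/(1-\eta)$ for every $k$.
\end{proposition}
\begin{proof}
Suppose that $\Gamma:=\Gamma_k(w)$ is smaller, that is,
\begin{equation}\label{eq:contra}
(1-\eta)(1-\Gamma)>2\eta .
\end{equation}
Relabel so that $k=1$ and $\lambda_2$ is an eigenvalue nearest to $\lambda_1$. Put $\ell_j=\lambda_1-\lambda_j$. Keep only the first row and column in \eqref{eq:res} and use \eqref{eq:orders}. As $\rho\to P_1$ we get
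\begin{equation}\label{eq:row}
2w_1^2\rho_{11}^2+\sum_{j\ge2}(\delta_{1j}+w_1+w_j)^2|\rho_{1j}|^2\le(\Gamma^2+o(1))\sum_{j\ge2}\delta_{1j}^2|\rho_{1j}|^2 .
\end{equation}
In particular $w_1\to0$. Let $\langle\cdot\rangle$ denote the average over $j\ge2$ with weights proportional to $\delta_{1j}|\rho_{1j}|^2$. The Cauchy--Schwarz inequality and \eqref{eq:row} give $\langle\delta_{1j}+w_1+w_j\rangle\le(\Gamma+o(1))\langle\delta_{1j}\rangle$. Since $\delta_{1j}\ge\ell_2^2/2$ and $\Gamma<1$,
\begin{equation}\label{eq:avg}
\langle w_j-w_1\rangle\le-\tfrac12(1-\Gamma)\ell_2^2+o(1).
\end{equation}

Consider $V=\sum_{j\ge2}\delta_{1j}|\hat\rho_{1j}|^2/\hat\rho_{11}^2$. Its $j$-th term is a positive constant times $e^{2(x_j-x_1)}$, so $V\to0$ if and only if $\hat\rho\to P_1$. Under $\PP_2$, equation \eqref{eq:rates} reads
\[
d(x_j-x_1)=\big[\eta(2\ell_2\ell_j-\ell_j^2)+(1-\eta)(w_j-w_1)\big]dt-\sqrt\eta\,\ell_j\,dB .
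\]
The It\^o correction for $\log V$ is $2\eta(\langle\ell_j^2\rangle-\langle\ell_j\rangle^2)dt$. Hence
\[
d\log V=\big[4\eta\ell_2\langle\ell_j\rangle-2\eta\langle\ell_j\rangle^2+2(1-\eta)\langle w_j-w_1\rangle\big]dt-2\sqrt\eta\,\langle\ell_j\rangle\,dB .
\]
By \eqref{eq:avg}, the drift is at most $[2\eta-(1-\eta)(1-\Gamma)]\ell_2^2+o(1)$. By \eqref{eq:contra}, it is below a negative constant when $V$ is small. Lemma~A.1, applied to $-\log V$, gives $v>0$ such that $V_t\to0$ with conditional $\PP_2$-probability at least $1/2$ once $V<v$.

Reliability under $\PP_1$ gives a time $T$ with $\PP_1(V_T<v)>0$. The laws of $Y$ on $[0,T]$ under $\PP_1$ and $\PP_2$ are equivalent, so $\PP_2(V_T<v)>0$. Therefore $\PP_2(\hat\rho_t\to P_1)>0$, which contradicts reliability.
\end{proof}

\subsection{A filter attaining the bound}
For $\tau\in[0,1]$ define
\begin{equation}\label{eq:wtau}
w^\tau_j(\rho)=-\frac\tau2\Big(\lambda_j-\frac{\Tr(L\rho)}{\Tr\rho}\Big)^2,\qquad \kappa=\tau(1-\eta),\qquad c=2\eta+\kappa .
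\end{equation}
This filter needs only one stochastic equation. Indeed, up to a common term, $x_j=\lambda_j\zeta-c\lambda_j^2t/2$, where $d\zeta=\kappa\Tr(L\hat\rho)dt+\sqrt\eta\,dY$. For the analysis we center at $\lambda_J$. By \eqref{eq:rates}, the populations $p_j=\hat\rho_{jj}$ satisfy
\begin{gather}
p_j(t)\propto p_j(0)\,e^{2\mu_jz-c\mu_j^2t}\propto p_j(0)\,e^{-ct(\mu_j-\xi)^2},\qquad \xi:=\frac{z}{ct},\label{eq:pop}\\
dz=\kappa\bar\mu\,dt+\sqrt\eta\,dB,\qquad z_0=0,\qquad \bar\mu:=\sum_jp_j\mu_j .\label{eq:z}
\end{gather}
The drift is bounded, so there is no explosion.

\begin{proposition}\label{prop:upper}
If $\kappa\le2\eta$, then $w^\tau$ is reliable.
\end{proposition}
\begin{proof}
Condition on $J$. We show that $p_j\to0$ whenever $\mu_j>0$; the case $\mu_j<0$ is symmetric. Let $g=\mu_i$ be the smallest positive $\mu_j$. Set $y=z-cgt/2$, whose drift is $b=\kappa\bar\mu-cg/2$. For $\mu_j\ge g$, equation \eqref{eq:pop} gives
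\begin{equation}\label{eq:py}
p_j\le p_j/p_J\le \mathrm{const}\cdot e^{2\mu_jy}.
\end{equation}
It is therefore enough to prove $y\to-\infty$. By \eqref{eq:py}, there is $A$ such that $y\le-A$ implies $\bar\mu\le g/2$, and hence $b\le-\eta g$. By the last part of Lemma~A.1, we only need $\liminf y=-\infty$ almost surely.

If $\mu_j>g$ and $\mu_j\ge2\xi-g/2$, then
\[
p_j/p_i=\mathrm{const}\cdot e^{-ct(\mu_j-g)(\mu_j+g-2\xi)}\le\mathrm{const}\cdot e^{-ct(\mu_j-g)g/2}.
\]
Thus $\bar\mu\le\max\{g,2\xi-g/2\}+O(e^{-\gamma t})$ for some $\gamma>0$, uniformly in $\xi$. The hypothesis means that $\kappa\le c/2$. With $u=y/t$ and $h=cg/4$, we obtain a constant $K$ such that
\begin{equation}\label{eq:b}
b\le(u-h)_++Ke^{-\gamma t}.
\end{equation}
For $t\ge1$ we have $du=(b-u)\,dt/t+\sqrt\eta\,dB/t$. So, while $u\ge h/2$,
\[
du\le-\frac{h}{2t}\,dt+dN_t,\qquad N_t:=\int_1^t\frac{Ke^{-\gamma s}ds+\sqrt\eta\,dB_s}{s}.
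\]
The process $N$ converges almost surely, whereas $\int^\infty dt/t$ diverges. Hence $u<h/2$ at arbitrarily large times. Once the remaining oscillation of $N$ is below $h/2$, the process $u$ cannot rise from $h/2$ to $h$. It follows that $u\le h$ eventually. By \eqref{eq:b}, $y_t-\sqrt\eta B_t$ is then almost surely bounded above, and so $\liminf y=-\infty$.
\end{proof}

The two propositions match.

\begin{theorem}\label{th:opt}
Assume that $\rho_0$ has no zero entry. For every $k$,
\[
\min_{w\ \mathrm{reliable}}\Gamma_k(w)=\frac{(1-3\eta)_+}{1-\eta}.
\]
The minimum is attained for all $k$ at once by $w^{\tau_*}$, where $\tau_*=\min\{1,2\eta/(1-\eta)\}$.
\end{theorem}
\begin{proof}
Near $P_k$ we have $\Tr(L\rho)=\lambda_k+O(\varepsilon)$. Hence $\delta_{kj}+w^\tau_k+w^\tau_j=(1-\tau)\delta_{kj}+O(\varepsilon)$ for all $j$. By \eqref{eq:res} and \eqref{eq:orders},
\[
\cR_{w^\tau}(\rho)=(1-\tau)\cR_0(\rho)+O(\varepsilon),
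\]
so $\Gamma_k(w^\tau)=1-\tau$. Propositions~\ref{prop:lower} and~\ref{prop:upper} complete the proof.
\end{proof}

For $\eta\ge1/3$ the residual can thus be lowered from order $\sqrt\varepsilon$ to $O(\varepsilon)$. For $\eta<1/3$ only a constant factor can be gained. In both cases the gain is reflected in the actual error.

\begin{corollary}\label{cor:rate}
Assume that $\rho_0$ has no zero entry, and let $\Delta=\min_{j\ne J}|\lambda_j-\lambda_J|$. Almost surely,
\begin{align*}
\lim_{t\to\infty}\tfrac1t\log\|\hat\rho_t-\rho_t\|&=-\eta\Delta^2&&\text{for } w=0,\\
\limsup_{t\to\infty}\tfrac1t\log\|\hat\rho_t-\rho_t\|&\le-\min\{2\eta,\tfrac{1+\eta}2\}\Delta^2&&\text{for } w=w^{\tau_*}.
\end{align*}
\end{corollary}
\begin{proof}
For $\tau\le\tau_*$, reliability gives $\bar\mu\to0$, and hence $z_t/t\to0$. By \eqref{eq:orders} and \eqref{eq:pop}, $\|\hat\rho_t-P_J\|$ decays at the exponential rate $c\Delta^2/2$. Here $c/2=\eta$ for $\tau=0$, and $c/2=\min\{2\eta,\frac{1+\eta}2\}>\eta$ for $\tau=\tau_*$. By \eqref{eq:exact}, the entries $(\rho_t)_{jj}$ and $(\rho_t)_{jJ}$ with $j\neq J$ decay at the rates $2\eta\mu_j^2$ and $\frac{1+\eta}2\mu_j^2$. So $\|\rho_t-P_J\|$ decays at the rate $\min\{2\eta,\frac{1+\eta}2\}\Delta^2$. The triangle inequality gives both claims.
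\end{proof}

This computation also gives a meaning to the value $1/3$. It is the efficiency at which these populations and coherences of the exact filter decay equally fast.

\section{The Frobenius projection}\label{sec:frob}
The most direct way to lower the residual is to minimize $\|\cR_w(\rho)\|$ at each $\rho$. We call the result the \emph{Frobenius filter}. By \eqref{eq:res}, its correction is the unique solution of
\begin{equation}\label{eq:normalF}
\sum_{k=1}^n|\rho_{jk}|^2(\delta_{jk}+w_j+w_k)=0,\qquad j=1,\dots,n .
\end{equation}

\subsection{Pure initial states}
For a pure state, $|\rho_{jk}|^2=\rho_{jj}\rho_{kk}$, and substitution shows that $w^1$ from \eqref{eq:wtau} solves \eqref{eq:normalF}. This nonlinear drift is known from the approximation of Lindblad equations by pure states \cite{GR}.

\begin{theorem}\label{th:pure}
\begin{enumerate}
\item For a pure initial state, the Frobenius filter is reliable if and only if $\eta\ge1/3$.
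\item For every $\eta<1/3$ and $\epsilon>0$, there are $n$, $L$ and a pure state $\rho_0$ for which the Frobenius filter satisfies $\PP\big(\Tr(\hat\rho_t\rho_t)\to0\big)\ge1-\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
A pure state with positive diagonal has no zero entry, and $\Gamma_k(w^1)=0$. So 1) follows from Theorem~\ref{th:opt}.

For 2) we use a spectrum with many scales, each of which gives the filter a new chance to fail. Here $\kappa=1-\eta$ and $c=1+\eta$, so $1/2<\kappa/c<1$. Fix $\vartheta\in(1/2,\kappa/c)$. Choose an integer $M\ge3$ so large that $s=2/(M-1)$ satisfies
\[
2s<2\vartheta-1,\qquad \gamma:=\kappa(1-2s)-c\vartheta>0 .
\]
Take $n=3^N$ and the distinct eigenvalues $\lambda_\sigma=\sum_{i=1}^N\sigma_iM^{-i}$, for $\sigma\in\{-1,0,1\}^N$. Let $\rho_0$ be the uniform superposition, so that the digits $J_i$ of $J$ are independent and uniform.

Condition on $J$ and fix $i$ with $J_i=0$. Equations \eqref{eq:pop}--\eqref{eq:z} are invariant under the rescaling $(\mu,t,z,B)\mapsto(M^i\mu,M^{-2i}t,M^{-i}z,M^{-i}B)$, and Steps 1 and 2 use these units. The $\mu_\sigma$ then form $3^i$ clusters of equal size. The clusters lie within distance $s$ of distinct integers, which include $1$ and $-1$.

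\emph{Step 1: a barrier.} At $\xi=\vartheta$, the population of a cluster centered at $k\ne1$, divided by that of the cluster centered at $1$, is at most
\[
e_k(t)=\exp\big(-ct[(|k-\vartheta|-s)^2-(1-\vartheta+s)^2]\big).
\]
The bracket is positive because $|k-\vartheta|-s\ge\vartheta-s>1-\vartheta+s$. Also $\bar\mu\ge1-s-\sum_{k\in\mathbb Z\setminus\{1\}}(|k|+1)e_k(t)$, and this sum tends to zero as $t\to\infty$. Moreover, $\bar\mu$ increases with $z$, since its derivative is twice a variance. So there is $t_0>0$, independent of $N$, $i$ and $J$, such that $\bar\mu\ge1-2s$ whenever $t\ge t_0$ and $\xi\ge\vartheta$.

After time $t_0$, the process $z-c\vartheta t$ therefore has drift at least $\gamma$ while it is nonnegative. The same holds for $-z-c\vartheta t$. For $R>0$, let
\[
\mathcal E_i=\{|z_{t_0}|\ge c\vartheta t_0+R\}.
\]
By Lemma~A.1, on $\mathcal E_i$ we have $|\xi|\ge\vartheta$ for all $t\ge t_0$ with conditional probability at least $1-e^{-2\gamma R/\eta}$. In that case $p_J\to0$. Indeed, if for instance $\xi\ge\vartheta$, any $\sigma$ in the cluster centered at $1$ has $0<\mu_\sigma<2\vartheta$, so $p_J/p_\sigma=e^{-ct\mu_\sigma(2\xi-\mu_\sigma)}\to0$.

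\emph{Step 2: crossing the barrier.} On $[t_0/2,t_0]$, write $B_t-B_{t_0/2}$ as a Brownian bridge plus $G(t-t_0/2)/\sqrt{t_0/2}$, where $G$ is an independent standard Gaussian variable. Fix the bridge and the past before $t_0/2$. The drift in \eqref{eq:z} increases with $z$, so the variational equation gives $\partial z_{t_0}/\partial G\ge\sqrt{\eta t_0/2}$. Thus $\mathcal E_i$ fails only if $G$ lies in an interval of length at most $2(c\vartheta t_0+R)/\sqrt{\eta t_0/2}$. Given the past before $t_0/2$, the event $\mathcal E_i$ consequently has probability at least some $q>0$ independent of $N$, $i$ and $J$.

\emph{Step 3: all scales.} In the original units, the intervals $[t_0M^{2i}/2,t_0M^{2i}]$ are disjoint. The probability that no $\mathcal E_i$ with $J_i=0$ occurs is thus at most $\mathbb E[(1-q)^{\#\{i:J_i=0\}}]=(1-q/3)^N$. Applying Step 1 at the first one that occurs, we get
\[
\PP(p_J\to0)\ge\big(1-e^{-2\gamma R/\eta}\big)\big(1-(1-q/3)^N\big).
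\]
Choose $R$ large, and then $N$. Since $\rho_t\to P_J$, the claim follows.
\end{proof}

The failure is already substantial for a spin-$\frac12$ system. Under $\PP_1$, the variable $y=\frac12\log(p_1/p_2)$ has drift $\delta_{12}(2\eta+(1-\eta)\tanh y)$ and squared diffusion coefficient $2\eta\delta_{12}$. Its scale measure is $e^{-2y}(\cosh y)^{-(1-\eta)/\eta}dy$. At $\eta=1/5$ this equals $(1-v)^2dv$, where $v=\tanh y$. Starting from the Bloch vector $(-1,0,0)$ used in the simulations of \cite{RAM}, the Frobenius filter then selects the wrong eigenstate with probability $\int_0^1(1-v)^2dv\big/\int_{-1}^1(1-v)^2dv=1/8$.

\subsection{Mixed initial states}
If mixed states and all dimensions are allowed, no efficiency below one is sufficient.

\begin{theorem}\label{th:mixed}
For every $\eta\in(0,1)$ there are $n\le4+\pi/(1-\eta)$ and $L$ with the following property. For each $\epsilon>0$ there is an invertible $\rho_0$ for which the Frobenius filter satisfies $\PP_n(\hat\rho_t\to P_1)\ge1-\epsilon$.
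\end{theorem}
\begin{proof}
Let $C$ be the positive definite tridiagonal matrix with $1$ on the diagonal and $1/3$ next to it. Let all ratios $\rho_{j+1,j+1}/\rho_{jj}$ tend to zero. Divide the first equation of \eqref{eq:normalF} by $\rho_{11}^2$, and the $j$-th by $|\rho_{j-1,j}|^2$ for $j\ge2$. The system converges to the nonsingular system $w_1=0$, $w_j+w_{j+1}=-\delta_{j,j+1}$. Hence the limits $u_j=-\lim r_j$ exist and satisfy
\begin{equation}\label{eq:chain}
u_1=\eta\mu_1^2,\qquad u_j+u_{j+1}=Q(\mu_j,\mu_{j+1}),\qquad Q(x,y):=\tfrac{1+\eta}2(x^2+y^2-2xy\cos\alpha),
\end{equation}
where $\alpha\in(0,\pi/2)$ and $\cos\alpha=(1-\eta)/(1+\eta)$. By Lemma~\ref{lem:trap}, it suffices to find distinct $\mu_1,\dots,\mu_n$ with $\mu_n=0$ and $u_1<\dots<u_n$, and to take $\lambda_j=\mu_j$.

Take $\mu_2=1$ and $\mu_1\in(0,1)$. Then $u_2=\eta+\frac12(1-\eta)(1-\mu_1)^2>u_1$. Put
\[
A=\sqrt{(1+\eta)u_2/\eta}>1,\qquad \phi_j=\arccos(1/A)+(j-2)\alpha,
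\]
and first consider the values $\mu_j=A\cos\phi_j$ for $j\ge2$. They satisfy $Q(\mu_j,\mu_{j+1})=\frac{1+\eta}2A^2\sin^2\alpha=2u_2$, so $u_j=u_2$ for all $j\ge2$. We can end the sequence with $\mu_{l+1}=0$ and $u_{l+1}>u_l$ provided that
\begin{equation}\label{eq:stop}
Q(\mu_l,0)>2u_l .
\end{equation}
This is equivalent to $|\cos\phi_l|>\sin\alpha$, that is, to $\operatorname{dist}(\phi_l,\pi\mathbb Z)<d:=\pi/2-\alpha$.

Modulo $\pi$ we have $\phi_{2+2k}=\phi_2-2kd$. The angle $\phi_2\in(0,\pi/2)$ is strictly monotone in $\mu_1$, so we may assume that $\phi_2/d$ is not an odd integer. If $k$ is the integer nearest to $\phi_2/(2d)$, then \eqref{eq:stop} holds at the index $2+2k$. Let $l\ge2$ be the first index at which it holds. Since $d\ge\sin d\ge(1-\eta)/2$, we have $l\le3+\pi/(2d)\le3+\pi/(1-\eta)$.

It remains to make the intermediate inequalities strict. For $2\le j<l$ we have $\sin\phi_j\ne0$, and so
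\[
\partial_yQ(\mu_j,\mu_{j+1})=-(1+\eta)A\sin\phi_j\sin\alpha\ne0 .
\]
The triangular map $(\mu_3,\dots,\mu_l)\mapsto(u_3,\dots,u_l)$ given by \eqref{eq:chain} is therefore a local diffeomorphism. Hence \eqref{eq:stop} and $u_2<\dots<u_l$ hold together on a nonempty open set of nearby values. Choose a point in it for which $\mu_1,\dots,\mu_l$ are distinct and nonzero, and set $n=l+1$. If $l=2$, no perturbation is needed.
\end{proof}

\section{Quantum Fisher metrics}\label{sec:fisher}
By Petz's theorem \cite{Petz}, the normalized Riemannian metrics on invertible states that contract under quantum channels are
\begin{equation}\label{eq:petz}
\langle X,Z\rangle_{\rho}=\sum_{k,l}\frac{\overline{X_{kl}}\,Z_{kl}}{\varepsilon_l\,f(\varepsilon_k/\varepsilon_l)} .
\end{equation}
The entries are taken in an eigenbasis of $\rho$, with eigenvalues $\varepsilon_k$. The function $f:(0,\infty)\to(0,\infty)$ is operator monotone, with $f(1)=1$ and $f(x)=xf(1/x)$. We use the same formula for unnormalized states. For invertible $\rho_0$, projecting \eqref{eq:zakai} onto $\cS$ in this metric gives a smooth correction, and we call the result the \emph{$f$-filter}.

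The SLD metric has $f(x)=(1+x)/2$. For it, $\langle\{P_j,\rho\},Z\rangle_\rho=2\Tr(P_jZ)$. Since $[H,\rho]$ and $\cD(\rho)$ have zero diagonal, this gives $w=0$, as in \cite{RAM}.

In general, put
\[
\nu=2f(0^+),\qquad m(x)=\frac{1+x}{2f(x)} .
\]
The value $f(0^+)$ is known to govern the metric near pure states \cite{PS}. Since $f$ is concave and $f'(1)=1/2$, we have $\frac\nu2+(1-\frac\nu2)x\le f(x)\le\frac{1+x}2$ and $f(xy)\ge xf(y)$ for $x,y\in(0,1]$. Thus $0\le\nu\le1$, with $\nu=1$ only for the SLD metric. For such $x$ and $y$ it also follows that
\begin{equation}\label{eq:m}
\max\{\nu,x\}\le\frac1{m(x)}\le1,\qquad m(xy)\le\frac{2m(y)}x,\qquad \lim_{x\to0}\frac1{m(x)}=\nu .
\end{equation}

If $\rho$ is real, then in a real eigenbasis $-i[H,\rho]$ is antisymmetric, while the tangent vectors are symmetric. The Hamiltonian then does not contribute to $w$. All our computations concern this case. For $a\in(0,1)$ set
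\[
\varphi(a)=\frac{(1-\nu)a^2}{\nu+(1-\nu)a^2}.
\]
The next lemma shows that, with three levels, any non-SLD metric can turn the dephasing term into an arbitrarily large drift.

\begin{lemma}\label{lem:three}
Let $n=3$, $a\in(0,1)$ and $s=\sqrt{1-a^2}$. Suppose that $\cS$ has correlation matrix
\[
C=TT^\top,\qquad T=\begin{pmatrix}1&0&0\\a&s&0\\0&1/\sqrt2&1/\sqrt2\end{pmatrix}.
\]
As $\alpha:=\rho_{22}/\rho_{11}$ and $\beta:=\rho_{33}/\rho_{22}$ tend to zero, at arbitrary relative speeds, the correction of the $f$-filter converges to
\begin{equation}\label{eq:wlim}
w_1=0,\qquad w_2=-\varphi(a)\delta_{12},\qquad w_3=-\frac{1-\nu}{1+\nu}\Big(\delta_{23}+\varphi(a)\delta_{12}+\frac{2a^2}{s^2}\delta_{12}\Big).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: the eigenbasis.} Write $\rho=DCD=U\diag(\varepsilon_k)U^\top$, with $D=\diag(\sqrt{\rho_{jj}})$, $U$ orthogonal and $\varepsilon_1\ge\varepsilon_2\ge\varepsilon_3$. The matrix $\rho$ lies between two fixed positive multiples of $D^2$, so $\varepsilon_k\asymp\rho_{kk}$. Let $R=D^{-1}U\diag(\sqrt{\varepsilon_k})$, choosing the signs of the eigenvectors so that $R_{kk}\ge0$. Then $RR^\top=C$, so $R$ and $R^{-1}$ are bounded. From the definition, $R_{jk}=(\varepsilon_k/\rho_{jj})(R^{-1})_{kj}$.

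The entries of $R$ above the diagonal therefore tend to zero, and $R\to T$ by uniqueness of the Cholesky factor. Using also $(T^{-1})_{32}=-1/s$ and $(RR^\top)_{13}=0$, we obtain, for small $\alpha$ and $\beta$,
\begin{equation}\label{eq:R}
R_{12},R_{31}=O(\alpha),\qquad R_{13}=O(\alpha\beta),\qquad R_{23}=O(\beta),\qquad R_{23}<0 .
\end{equation}
The numbers $m_{kl}=m(\varepsilon_l/\varepsilon_k)$ are symmetric in $k,l$, and $m_{kk}=1$. By \eqref{eq:m},
\begin{equation}\label{eq:mkl}
m_{12}=O(1/\alpha),\qquad m_{23}=O(1/\beta),\qquad m_{13}=O\big(\min\{m_{12}/\beta,\ m_{23}/\alpha\}\big).
\end{equation}

\emph{Step 2: the normal equations.} We have $\cD(\rho)-\{W,\rho\}=DZD$, where $Z_{jk}=-(\delta_{jk}+w_j+w_k)C_{jk}$. Put $E=R^{-1}ZR^{-\top}$. In the eigenbasis, $DZD$ has entries $\sqrt{\varepsilon_k\varepsilon_l}\,E_{kl}$, and $\{P_j,\rho\}$ has entries $\rho_{jj}(\varepsilon_k+\varepsilon_l)R_{jk}R_{jl}/\sqrt{\varepsilon_k\varepsilon_l}$. Their orthogonality in \eqref{eq:petz} reads
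\begin{equation}\label{eq:normalf}
\sum_{k,l}m_{kl}R_{jk}R_{jl}E_{kl}=0,\qquad j=1,2,3 .
\end{equation}
These are three affine equations in $w$. We claim that any sequence $(\alpha,\beta)\to0$ has a subsequence along which, after rescaling, they converge to a system equivalent to
\begin{equation}\label{eq:limit}
E_{11}=0,\qquad \nu sE_{22}+2aE_{12}=0,\qquad \nu(E_{22}+E_{33})+2E_{23}=0,
\end{equation}
where now $Z=TET^\top$.

For $\nu>0$ this is immediate, since $m_{kl}\to1/\nu$ for $k\ne l$. For $\nu=0$ we have $m_{12},m_{23}\to\infty$. Divide the second equation of \eqref{eq:normalf} by $2as\,m_{12}$ and the third by $m_{23}$. By \eqref{eq:R} and \eqref{eq:mkl}, all coefficients of the $E_{kl}$ are bounded, and any subsequential limit has the form
\[
E_{11}+c_1E_{12}+c_2E_{13}=0,\qquad E_{12}-c_3E_{13}=0,\qquad E_{23}+c_4E_{13}=0 .
\]
Here $c_3\ge0$, because $R_{21}R_{23}<0$. Since $C_{13}=0$, we have $E_{12}+E_{13}=\sqrt2\,Z_{13}=0$ for every $w$. The middle equation is therefore equivalent to $E_{12}=E_{13}=0$, and the other two become $E_{11}=E_{23}=0$. This is \eqref{eq:limit} with $\nu=0$.

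\emph{Step 3: the limit.} Since $E_{11}=Z_{11}=-2w_1$, the first equation of \eqref{eq:limit} gives $w_1=0$. The entries $12$, $22$, $23$ and $33$ of $Z=TET^\top$ then give
\begin{align*}
sE_{12}&=-a(\delta_{12}+w_2),& 2asE_{12}+s^2E_{22}&=-2w_2,\\
E_{22}+E_{23}&=-(\delta_{23}+w_2+w_3),& E_{22}+E_{33}+2E_{23}&=-4w_3 .
\end{align*}
In particular $E_{22}=2a^2\delta_{12}/s^2-2w_2$. The last two equations of \eqref{eq:limit} become
\[
\nu w_2+(1-\nu)a^2(\delta_{12}+w_2)=0,\qquad 2\nu w_3+(1-\nu)(\delta_{23}+w_2+w_3+E_{22})=0 .
\]
Their unique solution is \eqref{eq:wlim}. Each limiting system is thus nonsingular and has this same solution, which proves the convergence of $w$.
\end{proof}

This leads to the following classification.

\begin{theorem}\label{th:fisher}
Fix $\eta\in(0,1)$ and any $H$, $L$ as in Section~\ref{sec:sys}. The $f$-filter is reliable for every invertible $\rho_0$ if and only if one of the following holds:
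\begin{enumerate}
\item $f(x)=(1+x)/2$;
\item $n=2$ and $\eta\ge\dfrac{1-2f(0^+)}{3-2f(0^+)}$.
\end{enumerate}
In all other cases, for every $\epsilon>0$ there are an invertible $\rho_0$ and $k\ne l$ such that $\PP_k(\hat\rho_t\to P_l)\ge1-\epsilon$.
\end{theorem}
\begin{proof}
In case 1) we have $w=0$, which is reliable. From now on, let $\nu<1$.

\emph{The case $n\ge3$.} Label the eigenvalues so that $\lambda_3$ is the largest and $\lambda_1$ the second largest, and take $J=3$. Then $|\mu_j|>|\mu_1|$ for $j\notin\{1,3\}$. Use the correlation matrix $C\oplus I_{n-3}$, with $C$ as in Lemma~\ref{lem:three}. Matrices supported in different blocks are orthogonal for \eqref{eq:petz}. Hence $w_j=0$ for $j\ge4$, and $w_1,w_2,w_3$ are those of the first block.

Consider the tree with edges $(1,2)$, $(2,3)$, and $(1,j)$ for $j\ge4$. By \eqref{eq:rates} and \eqref{eq:wlim}, the limiting rates satisfy $r_1>r_j$ for every $j\notin\{1,3\}$. As $a\to1$, the limiting rate $r_2$ stays bounded, while $r_3=(1-\eta)w_3\to-\infty$. Fix $a$ such that $r_2>r_3$ and apply Lemma~\ref{lem:trap}.

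\emph{The case $n=2$.} After a diagonal unitary change of basis, $C_{12}=a\in[0,1)$. If $a=0$, then $w=0$. Let $a>0$ and $\delta=\delta_{12}$. In terms of $y=\frac12\log(\rho_{11}/\rho_{22})$, the normalized states of $\cS$ have Bloch vectors $\mathbf b=(a\sech y,0,\tanh y)$, and $|\mathbf b|\ge a$.

Since $\langle\rho,X\rangle_\rho=\Tr X$, the scaling direction is orthogonal to the traceless matrices. Thus $w_1-w_2$ is the coefficient of the projection of the dephasing vector $\mathbf v=(-\delta a\sech y,0,0)$ on $\mathbf b'=d\mathbf b/dy$. In components parallel and perpendicular to $\mathbf b$, the quadratic form \eqref{eq:petz} is
\[
\frac{u_\parallel^2}{1-|\mathbf b|^2}+m\,u_\perp^2,\qquad m=m\Big(\frac{1-|\mathbf b|}{1+|\mathbf b|}\Big).
\]
With $m$ replaced by $1$, direct calculation gives $\langle\mathbf b',\mathbf v\rangle=0$ and $\langle\mathbf b',\mathbf b'\rangle=\sech^2y$. The perpendicular components are $b'_\perp=a\sech y/|\mathbf b|$ and $v_\perp=\delta\,b'_\perp\tanh y$. Therefore
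\[
w_1-w_2=\delta\,\Phi(y)\tanh y,\qquad \Phi(y)=\frac{(m-1)a^2}{|\mathbf b|^2+(m-1)a^2}.
\]
By \eqref{eq:m} and $|\mathbf b|\ge a$, we have $0\le\Phi\le1-1/m\le1-\nu$, and $\Phi(y)\to\varphi(a)$ as $|y|\to\infty$.

Under $\PP_1$, the process $y$ has a constant nonzero diffusion coefficient and the bounded drift
\[
r_1-r_2=\delta\big(2\eta+(1-\eta)\Phi(y)\tanh y\big).
\]
The inequality in 2) is equivalent to $2\eta\ge(1-\eta)(1-\nu)$. If it holds, the drift is nonnegative, so $\limsup y=+\infty$. The drift is also at least $2\eta\delta$ for $y\ge0$, so $y\to+\infty$ by Lemma~A.1. The case $J=2$ is symmetric, and the filter is reliable.

If the inequality fails, choose $a$ with $(1-\eta)\varphi(a)>2\eta$. This is possible because $\varphi(a)\to1-\nu$ as $a\to1$. Then $r_2-r_1$ has a positive limit as $y\to-\infty$, and Lemma~\ref{lem:trap} applies with $k=1$ and $l=2$.
\end{proof}

For a qubit, the critical efficiency is $1/5$ for the Wigner--Yanase metric, where $f(x)=(1+\sqrt x)^2/4$. It is $1/3$ for the Kubo--Mori and right logarithmic derivative metrics, where $f(0^+)=0$.

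\section{Conclusions and Future works}\label{sec:concl}
For nondegenerate QND measurements and initial states without zero entries, we have found how much of the correction residual of \cite{RAM} a state-dependent drift can remove near the eigenstates while preserving the outcome. We have also shown that, with three or more levels and any detection loss, the SLD metric is the only monotone metric whose projection onto $\cS$ is reliable for all invertible initial states. A small residual alone therefore does not certify an approximate filter.

Theorem~\ref{th:opt} concerns the pointwise residual of filters of the form \eqref{eq:filter}. It does not bound the averaged residual norm used in \cite{RAM}, and it does not cover filters with additional memory or a modified diffusion term. The failure probabilities in Theorems~\ref{th:mixed} and~\ref{th:fisher} are conditional on an outcome that may be rare, whereas that in Theorem~\ref{th:pure} is unconditional. It remains open to find the critical efficiencies for degenerate observables, for projections onto all states of a fixed rank at least two, and in closed loop.

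\section*{Appendix}
The following standard estimate is used throughout.

\textbf{Lemma A.1.} Let $y_1,\dots,y_N$ be It\^o processes with diffusion coefficients bounded by $\sigma>0$. Suppose that, after a stopping time $T$, all their drifts are at least $\gamma>0$ whenever $\min_iy_i\ge A$. Let $R>0$. On the event $\{T<\infty,\ \min_iy_i(T)\ge A+R\}$, with conditional probability at least $1-Ne^{-2\gamma R/\sigma^2}$, all the $y_i$ stay above $A$ and tend to $+\infty$. In particular, if $N=1$, $T=0$ and $\limsup y_1=+\infty$ almost surely, then $y_1\to+\infty$ almost surely.

\begin{proof}
Let $M_i$ be the martingale part of $y_i(T+\cdot)-y_i(T)$, stopped when $\min_iy_i$ reaches $A$. The process $\exp(-2\gamma(M_i(t)+\gamma t)/\sigma^2)$ is a supermartingale starting at $1$. Hence $M_i(t)+\gamma t$ reaches $-R$ with conditional probability at most $e^{-2\gamma R/\sigma^2}$. If none of these $N$ events occurs, then $y_i(T+t)\ge A+R+\gamma t+M_i(t)>A$ for all $t$. Since $M_i(t)/t\to0$, each $y_i$ tends to $+\infty$. For the last claim, apply the estimate at the first time that $y_1\ge A+R$, and let $R\to\infty$.
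\end{proof}

\end{document}
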